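\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb, amsthm, bm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\alg}{\mathfrak{a}}
\newcommand{\cent}{\mathfrak{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}

\title{The Capacity of Analog Secure Distributed Batch Multiplication of Large Square Matrices}
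\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine the download capacity of secure distributed matrix multiplication (SDMM) over the real numbers for batches of large square matrices. The two factors are secret shared independently among $N$ workers, any $X$ of which may collude, and the products are decoded exactly, with probability one, from the $N$ responses alone. The shares and responses may be arbitrary piecewise smooth functions, with no limit on upload or computation. For all $1 \leq X < N$, the capacity tends to
\[
    \frac{N - X}{N + \min\{X, 3N/4\}}
\]
as the matrices grow. This strictly exceeds the rates of cross-subspace alignment and of downloading both factors. Our constructions are nonlinear and have zero leakage, while the converse holds whenever the leakage is finite. We also obtain asymptotically matching bounds for all rectangular products whose inner dimension is the smallest of the three. The change of regime at $X = 3N/4$ comes from an Erd\H{o}s--Ko--Rado theorem for commuting spaces of matrices.
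\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM), two matrices are secret shared among $N$ workers, and a user recovers their product from the workers' responses. No $X$ workers should learn anything about the factors. The paper that introduced the problem \cite{chang2018capacity} asked for its \emph{capacity}, i.e., the best possible ratio between the size of the product and the size of the download. Many of the later constructions, e.g., \cite{kakar2019capacity, d2020gasp}, were designed to increase this ratio.

Over large finite fields, cross-subspace alignment achieves the rate $1 - 2X/N$ \cite{kakar2019capacity}. Jia and Jafar \cite{jia2021capacity} showed that this is not always optimal and that the answer depends on the shape of the matrices. In their formulation, the factors come from two independent sources, the user sees only the responses, and many products may be computed as a batch. They found the capacity for outer products of vectors and in limits where a ratio of two dimensions tends to infinity. For large square matrices, their bounds are
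\begin{equation}\label{eq:known}
    \max\Big\{ 1 - \frac{2X}{N},\ \frac{1}{2}\Big(1 - \frac{X}{N}\Big) \Big\} \leq \text{capacity} \leq 1 - \frac{X}{N},
\end{equation}
and we are not aware of a published improvement.

Makkonen and Hollanti \cite{makkonen2025analog} developed SDMM in the \emph{analog domain}, where the data is real or complex. They gave numerically stable linear schemes with small but positive leakage. Their real schemes are designed to avoid wasting communication on complex arithmetic, which raises the question of how many real numbers have to be downloaded at all. The analog domain also offers a tool for answering it, since a scheme over the real numbers can be differentiated.

\subsection{Contributions and Related Work}

We study the problem of Jia and Jafar over the real numbers, for schemes whose shares and responses are piecewise smooth. For batches of $s \times s$ matrices and all $1 \leq X < N$, we show that the capacity converges, as $s \to \infty$, to
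\begin{equation}\label{eq:capacity}
    \frac{N - X}{N + X} \quad \text{if } X \leq \frac{3N}{4},
    \qquad \qquad
    \frac{4}{7}\Big(1 - \frac{X}{N}\Big) \quad \text{if } X \geq \frac{3N}{4}.
\end{equation}
This lies strictly between the two sides of \eqref{eq:known}, see \cref{tab:rates} for examples. The precise statement is \cref{thm:main}, which has explicit error terms and covers all products of a $t \times s$ and an $s \times r$ matrix with $s \leq \min\{t, r\}$. The constructions are perfectly secure and the converse only assumes finite leakage, so the limit does not depend on the tolerated leakage.

\begin{table}[t]
    \centering
    \begin{tabular}{|l|c|c|c|c|}
        \hline
        $(N, X)$ & $(2, 1)$ & $(3, 1)$ & $(10, 1)$ & $(5, 4)$ \\ \hline
        Lower bound in \eqref{eq:known} & $1/4$ & $1/3$ & $4/5$ & $1/10$ \\
        Limiting analog capacity \eqref{eq:capacity} & $1/3$ & $1/2$ & $9/11$ & $4/35$ \\
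        Upper bound in \eqref{eq:known} & $1/2$ & $2/3$ & $9/10$ & $1/5$ \\ \hline
    \end{tabular}
    \caption{The analog capacity for large square matrices and the known bounds over finite fields.}
    \label{tab:rates}
\end{table}

As in \cite{jia2021capacity}, only the download is counted and there are no stragglers. Our constructions require matrix multiplications in encoding and decoding, and we analyze them in exact arithmetic. Hence, they do not replace the schemes in \cite{makkonen2025analog} when the aim is to save computation. They also work over large finite fields with vanishing error probability, where they exceed the lower bound in \eqref{eq:known}. We do not prove a converse over finite fields.

The lower bounds on the number of workers in \cite{makkonen2024general, d2026function} concern linear schemes, and the real-valued converse in \cite{cadambe2023differentially} assumes additive noise and an affine decoder. Our converse has to cover nonlinear schemes, and it does so by comparing two mixed second derivatives. Using such derivatives to count real-valued messages goes back to Abelson \cite{abelson1980lower}, and lower bounds for cryptographic protocols in an arithmetic model were developed in \cite{applebaum2015arithmetic}. Noncommutativity was identified as an obstacle to homomorphic secret sharing in \cite{frankel1992non}. For $N \geq 2X$, we adapt a maximal rank argument of Duflo and Vergne \cite{duflo1969propriete}. For $N \leq 2X$, we prove a bound that combines the Erd\H{o}s--Ko--Rado theorem \cite{erdos1961intersection} with the extremal example in Schur's theorem on commuting matrices \cite{schur1905theorie}.

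The constructions also build on earlier ideas. Masking by a random group element is classical \cite{kilian1988founding, barilan1989non}, and perfect secret sharing of real numbers appears in \cite{chor1993secret}. Jia and Jafar turn a product of scalars into a sum, which can then be downloaded in the manner of K\"orner and Marton \cite{korner1979encode}. One of our schemes does the same inside a commutative group of matrices.

\subsection{Organization}

\Cref{sec:preliminaries} collects tools from calculus, information theory, and secret sharing. \Cref{sec:model} defines the model and states the main theorem. The two constructions are given in \cref{sec:constructions} and the converse in \cref{sec:converse}. The Appendix contains the results on commuting matrices that the converse needs.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $1 \leq X < N$ and $k = N - X$. We write $[N] = \{1, \dots, N\}$ and call a subset $\X \subset [N]$ of size $X$ a \emph{coalition}. A subscript $\X$ on a tuple indexed by the workers selects the entries in $\X$. The circle $\TT = \RR / \ZZ$ is represented by the interval $[0, 1)$. A \emph{box} is a product of bounded intervals.

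\subsection{Smooth Maps}

Smooth means infinitely differentiable. We write $df$ for the differential of $f$ and $\partial_\xi f$ for the derivative in the direction $\xi$. A measurable map on a box is \emph{piecewise smooth} if it is smooth in a neighborhood of almost every point.

The rank of a continuous matrix-valued function is constant on the nonempty open set where it is maximal. Therefore, a smooth map $f$ has constant rank after we shrink its domain. By the constant rank theorem \cite{lee2013introduction}, its fibers are then submanifolds with tangent spaces $\ker df$. After further shrinking, there are smooth functions $F_1, \dots, F_p$, defined near the image of $f$, such that $F_j \circ f = 0$ and
\begin{equation}\label{eq:image}
    \operatorname{im} df = \ker dF_1 \cap \dots \cap \ker dF_p
\end{equation}
at every point. The case $p = 0$ corresponds to $df$ being surjective.

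\subsection{Information Theory}

The following lemma says that if the leakage is finite, then the secret can be moved in any direction without changing what the adversary sees.

\begin{lemma}\label{lem:leakage}
Let $\bm{u} = (\bm{x}, \bm{r})$ be uniform on a box, with $\bm{x} \in \RR^m$, and let $f$ be measurable with $I(\bm{x}; f(\bm{u})) < \infty$. Every nonempty open subset of the box on which $f$ is smooth contains a nonempty open set $\mathcal{U}$ on which $f$ has constant rank and $dx(\ker df) = \RR^m$ at every point.
\end{lemma}

\begin{proof}
Choose $\mathcal{U}$ such that $f$ and $(x, f)$ have constant rank. The dimension of $dx(\ker df)$ is the difference of these ranks. Suppose that it is less than $m$. By Sard's theorem, every fiber of $f$ in $\mathcal{U}$ projects to a null set in $\RR^m$. By Fubini's theorem, the $\sigma$-compact set $\{(x, f(x, r)) : (x, r) \in \mathcal{U}\}$ is then null for the product of the distributions of $\bm{x}$ and $f(\bm{u})$. It has positive probability under their joint distribution, so the mutual information is infinite. This is a contradiction.
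\end{proof}

\subsection{Secret Sharing}\label{sec:sharing}

A nonsingular $m \times m$ integer matrix defines a continuous surjective homomorphism of $\TT^m$, so it preserves the uniform distribution. This will be our source of perfect security.

A \emph{label} is an element of a fixed countable set. A source can pass a label to the user by mapping it injectively to $\TT$ and splitting the result into $N$ uniformly random summands, one for each worker to forward. Any $N - 1$ summands are uniform and independent of everything else the source has generated. Since finitely many labels can be merged into one, all labels of a source together cost one downloaded number per worker.

\begin{lemma}\label{lem:sum}
Suppose that two sources hold $x, x' \in \RR^m$. They can share these vectors independently, so that the shares of every coalition are uniform and the user recovers $x + x'$ from $\lceil m / k \rceil$ numbers per worker and one label per source.
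\end{lemma}

\begin{proof}
By padding and splitting, we may assume that $m = k$. Let $V$ be the $N \times N$ Vandermonde matrix with $V_{ji} = i^{j - 1}$. The first source draws $\rho \in [0, 1)^X$ uniformly, computes $y = (x, \rho) V$, and gives $y_i \bmod 1$ to worker $i$. Any $X$ columns of the last $X$ rows of $V$ form a nonsingular integer matrix, so any $X$ shares are uniform. The label is $(\lfloor 2 y_i \rfloor)_{i \in [N]}$. The second source forms $y'$ in the same way.

Worker $i$ returns $y_i + y'_i \bmod 1$. The labels place $y_i + y'_i$ in a half-open interval of length one. Hence, the user knows $y + y'$ and obtains $x + x'$ by inverting $V$.
\end{proof}

Coordinates in which one source enters zero simply transmit the data of the other source.

\section{Analog Secure Distributed Matrix Multiplication}\label{sec:model}

One source holds a batch $A \in (\RR^{t \times s})^\ell$ and another holds a batch $B \in (\RR^{s \times r})^\ell$. All operations on batches are componentwise, and the user wants $AB$. The entries of $A$ and $B$ are uniform on $[-1, 1]$. The sources have noise vectors $R$ and $S$ of any finite length with entries uniform on $[0, 1]$, and all of these entries are independent. We write $u = (A, R)$ and $v = (B, S)$.

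\begin{definition}\label{def:scheme}
An \emph{analog SDMM scheme} consists of shares $\hat{A}_i(u)$ and $\hat{B}_i(v)$, which are real vectors of any finite length, and responses $Y_i \in \RR^{d_i}$, for $i \in [N]$, such that
\begin{enumerate}
    \item $Y_i$ is a function of $(\hat{A}_i, \hat{B}_i)$,
    \item the maps $u \mapsto \hat{A}_i$, $v \mapsto \hat{B}_i$, and $(u, v) \mapsto Y_i$ are piecewise smooth, and
    \item some measurable function of $Y = (Y_1, \dots, Y_N)$ equals $AB$ with probability one.
\end{enumerate}
Its \emph{download cost} is $D = \frac{1}{\ell} \sum_{i=1}^N d_i$.
\end{definition}

Some regularity condition is needed, as a worker could otherwise interleave the digits of all its shares into a single number. Gaussian noise is a smooth function of uniform noise, so the real schemes in \cite{makkonen2025analog} satisfy the definition.

\begin{definition}
A scheme has \emph{finite leakage} if $I(\bm{A}; \hat{\bm{A}}_\X)$ and $I(\bm{B}; \hat{\bm{B}}_\X)$ are finite for every coalition $\X$. It is \emph{perfectly secure} if, for every coalition, the distribution of $\hat{\bm{A}}_\X$ is the same for all values of $A$, and likewise for $B$.
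\end{definition}

The $(X, \delta)$-security of \cite{makkonen2025analog}, which allows a leakage of $\delta$ per entry, lies between these two notions for every $\delta \geq 0$.

We assume from now on that $s \leq \min\{t, r\}$. Let $A_0$ consist of the first $s$ rows of $A$ and $B_0$ of the first $s$ columns of $B$. When these are invertible, we can write
\begin{equation}\label{eq:core}
    A = \begin{pmatrix} I \\ A_1 \end{pmatrix} A_0, \qquad
    B = B_0 \begin{pmatrix} I & B_1 \end{pmatrix}, \qquad
    AB = \begin{pmatrix} C & C B_1 \\ A_1 C & A_1 C B_1 \end{pmatrix},
\end{equation}
where $C = A_0 B_0$. Thus, knowing $AB$ is equivalent to knowing $C$ and $Q = (A_1, B_1)$, and each product has
\begin{equation*}
    h = s(t + r - s)
\end{equation*}
degrees of freedom. For square matrices, $Q$ is empty, $C = AB$, and $h = s^2$. The \emph{rate} of a scheme is $h / D$, which matches the normalization in \cite{jia2021capacity}. The \emph{capacity} is the supremum of the rate over all batch sizes $\ell$ and all schemes with finite leakage.

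\begin{theorem}\label{thm:main}
Let $1 \leq X < N$, $s \leq \min\{t, r\}$, and $\mu = \min\{X/N, 3/4\}$.
\begin{enumerate}
    \item Every analog SDMM scheme with finite leakage, for any batch size, has
    \begin{equation*}
        D \geq \frac{N}{N - X} \big( h + \mu s^2 - s \big).
    \end{equation*}
    \item For every $\varepsilon > 0$, there is a batch size and a perfectly secure analog SDMM scheme with
    \begin{equation*}
        D \leq \frac{N}{N - X} \big( h + \mu s^2 + \tfrac{1}{4} \big) + \varepsilon.
    \end{equation*}
\end{enumerate}
\end{theorem}

Dividing by $h \geq s^2$ gives the capacity.

\begin{corollary}
For $s \leq \min\{t, r\}$ and $s \to \infty$, the capacity is
\begin{equation*}
    \Big(1 - \frac{X}{N}\Big) \frac{t + r - s}{t + r - s + \mu s} \big(1 + \mathcal{O}(1/s)\big)
\end{equation*}
with an absolute implied constant. For $t = s = r$, it converges to \eqref{eq:capacity}.
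\end{corollary}

\begin{example}\label{ex:two}
Let $N = 2$, $X = 1$, and let the matrices be square. The sources draw random invertible matrices $W$ and $W'$. Worker 1 receives $WA$ and $BW'$ and returns their product, while worker 2 receives and returns $W$ and $W'$. The user downloads three matrices, whereas downloading both factors from additive shares takes four. Below, we modify these masks to make them perfectly secure and spread their cost over a batch.
\end{example}

\section{Perfectly Secure Constructions}\label{sec:constructions}

In this section, we prove the second part of \cref{thm:main}. Both schemes need certain blocks of the inputs to be invertible, which fails only on a null set. If it fails, the source encodes a fixed admissible input in place of its own.

\subsection{The Triangular Scheme}

Partition the rows and columns of $A_0$ and $B_0$ into groups of sizes $\lfloor s/2 \rfloor$ and $\lceil s/2 \rceil$, and denote the blocks by $A_{ij}$ and $B_{ij}$. Let
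\begin{equation*}
    U(x) = \begin{pmatrix} I & x \\ 0 & I \end{pmatrix}, \qquad a = A_{11}^{-1} A_{12}, \qquad b = B_{12} B_{22}^{-1}.
\end{equation*}
The matrices $L = A_0 U(-a)$ and $L' = U(-b) B_0$ have a zero upper right block, and
\begin{equation*}
    C = L \, U(a + b) \, L'.
\end{equation*}
Therefore, it is enough for the user to learn $Q$, $L$, $L'$, and $a + b$. For each product, these consist of
\begin{equation*}
    (h - s^2) + 2\big(s^2 - \lfloor s^2/4 \rfloor\big) + \lfloor s^2/4 \rfloor = h + \lceil 3s^2/4 \rceil
\end{equation*}
numbers, which we deliver by \cref{lem:sum}. If $k$ divides $\ell$, then
\begin{equation}\label{eq:triangular}
    D = \frac{N}{k} \big( h + \lceil 3s^2/4 \rceil \big) + \frac{2N}{\ell},
\end{equation}
where the last term accounts for the labels.

\subsection{The Lattice Scheme}

There is no uniform distribution on $\GL_s(\RR)$, but there is one on the space of lattices modulo scaling by two. The measure with density $\lvert \det W \rvert^{-s}$ on $\GL_s(\RR)$ is invariant under left and right multiplication. The discrete subgroup
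\begin{equation*}
    \Gamma = \{ 2^j \gamma : j \in \ZZ,\ \gamma \in \GL_s(\ZZ) \}
\end{equation*}
has finite covolume, because $\SL_s(\ZZ)$ has finite covolume in $\SL_s(\RR)$ \cite{siegel1945mean}.

Cover $\GL_s(\RR)$ by relatively compact open balls $O_1, O_2, \dots$, each disjoint from its other left $\Gamma$-translates, and set $\mathcal{F} = \bigcup_j \big( O_j \setminus \bigcup_{i < j} \Gamma \overline{O_i} \big)$. This set is open, and its translates are disjoint and cover $\GL_s(\RR)$ up to a null set. Let $\nu$ be the invariant measure restricted to $\mathcal{F}$ and normalized to have total mass one.

\begin{lemma}\label{lem:mask}
There is a piecewise smooth map $\psi \colon [0, 1)^{s \times s} \to \mathcal{F}$ that takes the uniform distribution to $\nu$. Furthermore, let $W \sim \nu$ and let $H \in \GL_s(\RR)$ be fixed. With probability one, there is a unique $\gamma \in \Gamma$ with $\gamma W H \in \mathcal{F}$, and $\gamma W H \sim \nu$.
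\end{lemma}

\begin{proof}
Up to a null set, $\mathcal{F}$ is a countable disjoint union of open cubes with closures in $\mathcal{F}$. Cut $[0, 1)^{s \times s}$ into slabs whose volumes are the measures of these cubes. Rescale each slab to the unit cube and apply the successive inverse conditional distribution functions of $\nu$ on the corresponding cube. These are smooth, as the density is smooth and positive.

By right invariance, $WH$ follows the normalized invariant measure on $\mathcal{F} H$, which is another fundamental domain. Left translations by elements of $\Gamma$ rearrange its pieces into $\mathcal{F}$ and preserve the measure.
\end{proof}

We describe the scheme for $\ell = Nk$ products, of which $k$ are assigned to each worker. Let $M$ be an $Nk \times NX$ integer matrix all of whose square submatrices are nonsingular, e.g., a multiple of the Cauchy matrix with entries $1/(i + j)$.

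\paragraph{Encoding} The first source draws independent uniform \emph{keys} $R_1, \dots, R_{NX} \in \TT^{s \times s}$ and gives $X$ of them to each worker. For the $j$th product, it computes
\begin{equation*}
    W_j = \psi\Big( \sum_{i=1}^{NX} M_{ji} R_i \bmod 1 \Big)
\end{equation*}
and finds $\gamma_j \in \Gamma$ with $\gamma_j W_j A_0^{(j)} \in \mathcal{F}$, taking $\gamma_j = I$ if there is none. The matrix $\gamma_j W_j A_0^{(j)}$ goes to the worker that is assigned product $j$, and $\gamma_j$ becomes a label. The second source applies the same procedure to the transposes of its matrices with independent keys, obtaining $W'_j$ and $\gamma'_j$. Finally, $Q$ is shared by \cref{lem:sum}.

\paragraph{Decoding} Each worker returns its $2X$ keys and, for each of its $k$ products, the matrix
\begin{equation*}
    \gamma_j W_j A_0^{(j)} \cdot B_0^{(j)} (\gamma'_j W'_j)^T.
\end{equation*}
From the keys and labels, the user computes the masks, removes them, and obtains $C$. Including the part for $Q$ but not the labels, a response has $(k + 2X)s^2 + N(h - s^2) = Nh + Xs^2$ entries. By repeating the scheme with independent noise and merging the labels, we obtain
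\begin{equation}\label{eq:lattice}
    D = \frac{N}{k} \Big( h + \frac{X}{N} s^2 \Big) + \frac{2N}{\ell}
\end{equation}
for every $\ell$ divisible by $Nk$.

\subsection{Security Analysis}

Fix the inputs and a coalition $\X$. The shares from \cref{lem:sum} and the summands of the labels that $\X$ receives are uniform and independent of the rest of its view. This shows that the triangular scheme is perfectly secure.

In the lattice scheme, $\X$ is assigned $Xk$ products, and $kX$ keys of each source are held outside $\X$. The corresponding submatrix of $M$ is nonsingular. Given the keys held by $\X$, the masks $W_j$ of its products are therefore independent with distribution $\nu$. By \cref{lem:mask}, so are the masked matrices, whatever the input is. Hence, this scheme is also perfectly secure.

With probability one, all required blocks are invertible, no argument of a floor or a reduction modulo one is an integer, $\psi$ is evaluated where it is smooth, and each masked matrix lies in the open set $\mathcal{F}$. Near such a point, the labels are constant and all shares and responses are smooth. Thus, both schemes satisfy \cref{def:scheme}. Since $\lceil 3s^2/4 \rceil \leq 3s^2/4 + 1/4$, the second part of \cref{thm:main} follows from \eqref{eq:triangular} and \eqref{eq:lattice}.

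\begin{remark}
Over a large finite field $\FF_q$, replace $\TT$ by $\FF_q$, let $\psi$ be the identity and $\gamma_j = \gamma'_j = I$, and drop the labels. Both schemes remain perfectly secure, since a uniform matrix times an invertible one is uniform. Decoding fails only if a mask or an input block is singular, which has probability $\mathcal{O}(1/q)$ when the other parameters are fixed. The model in \cite{jia2021capacity} requires zero error, so this is a slightly weaker notion of achievability.
\end{remark}

\section{The Converse}\label{sec:converse}

In this section, we prove the first part of \cref{thm:main}. The idea is easiest to see for two workers. Replacing $A$ by $Ab$ has the same effect on the product as replacing $B$ by $bB$. Either change can be hidden from worker 1, and if the download is small, the two changes must often lead to the same responses. Suppose that this happens for $b$, and that it happens for $b'$ with the changes hidden from worker 2. Then the inputs $(Ab, b'B)$ and $(Ab', bB)$ can produce the same responses, which forces $bb' = b'b$. We will use an infinitesimal version of this argument.

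Fix a scheme with finite leakage. Let $\Y = \RR^{d_1} \oplus \dots \oplus \RR^{d_N}$, and let $\pi_\J$ be the projection to the summands indexed by $\J \subseteq [N]$. Let $\alg = (\RR^{s \times s})^\ell$, with the commutator $[x, y] = xy - yx$ and the nondegenerate symmetric form $\langle x, y \rangle = \sum_{j} \tr(x^{(j)} y^{(j)})$. They satisfy
\begin{equation}\label{eq:invariance}
    \langle [x, y], z \rangle = \langle x, [y, z] \rangle.
\end{equation}

\subsection{First Derivatives}

\begin{lemma}\label{lem:local}
There is a nonempty open set $\Omega = \mathcal{U} \times \mathcal{V}$ of pairs $(u, v)$ on which the following hold.
\begin{enumerate}
    \item The shares and responses are smooth, and $A_0$ and $B_0$ are invertible.
    \item For every coalition $\X$, the map $\hat{A}_\X$ has constant rank and $dA$ is surjective on $\ker d\hat{A}_\X$. The same holds for $B$.
    \item We have $(Q, C) = \Phi(Y)$ for a smooth map $\Phi$ on an open subset of $\Y$.
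\end{enumerate}
\end{lemma}

\begin{proof}
Every nonempty open set contains a product of nonempty open sets, and each property survives shrinking. The first holds near almost every point, and the second follows by applying \cref{lem:leakage} to each coalition in turn.

For the third, make the rank of $Y$ constant. Choose a maximal tuple $y$ of entries of $Y$ with independent differentials, and complete it to local coordinates $(y, w)$ that range over a box. There, $Y$ does not depend on $w$. By decodability and \eqref{eq:core}, $(Q, C)$ agrees almost everywhere with a function of $y$. Being smooth, it is a smooth function of $y$ alone.
\end{proof}

The following definitions refer to a given point of $\Omega$. For $z \in \alg$, let $\iota(z) = (0, A_0 z B_0)$, viewed as a change of $(Q, C)$. For each coalition $\X$, \cref{lem:local} lets us choose linear maps $\xi_\X \colon \alg \to \ker d\hat{A}_\X$ and $\zeta_\X \colon \alg \to \ker d\hat{B}_\X$ such that
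\begin{equation*}
    dA(\xi_\X(a)) = Aa, \qquad dB(\zeta_\X(b)) = bB.
\end{equation*}
We regard their values as directions in $\Omega$ that move only $u$ and only $v$, respectively. Define
\begin{equation*}
    \alpha_\X = dY \circ \xi_\X, \qquad \beta_\X = dY \circ \zeta_\X.
\end{equation*}

As $\hat{A}_\X$ has constant rank, each $\xi \in \ker d\hat{A}_\X$ is tangent to a curve along which $\hat{A}_\X$ is constant. Therefore,
\begin{equation}\label{eq:hidden}
    \partial_\xi Y_\X(u, \tilde{v}) = 0 \quad \text{for all } \tilde{v} \in \mathcal{V},
\end{equation}
and symmetrically for directions in $\ker d\hat{B}_\X$. Together with \eqref{eq:core} and the chain rule, this gives
\begin{equation}\label{eq:sections}
    \pi_\X \alpha_\X = \pi_\X \beta_\X = 0, \qquad d\Phi \circ \alpha_\X = d\Phi \circ \beta_\X = \iota.
\end{equation}
In particular, $\alpha_\X$ is injective. Define
\begin{equation*}
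    K_\X = \ker \pi_\X \cap \ker d\Phi \subseteq \Y, \qquad e_\X = \dim K_\X, \qquad G_\X = \ker(\alpha_\X - \beta_\X) \subseteq \alg.
\end{equation*}
By \eqref{eq:sections}, the map $\alpha_\X - \beta_\X$ takes values in $K_\X$, so
\begin{equation}\label{eq:G}
    \dim G_\X \geq \ell s^2 - e_\X.
\end{equation}

Both $A$ and $B$ can be moved in any direction without changing $Y_\X$. Hence, $d\Phi$ maps $\ker \pi_\X$ onto the whole space of dimension $\ell h$, and $\sum_{i \notin \X} d_i = \ell h + e_\X$. If $\bar{e}$ is the average of $e_\X$ over all coalitions, then
\begin{equation}\label{eq:D}
    D = \frac{N}{N - X} \Big( h + \frac{\bar{e}}{\ell} \Big).
\end{equation}
It remains to show that $\bar{e} \geq \ell(\mu s^2 - s)$.

\subsection{Second Derivatives}

Let $\X, \X'$ be coalitions, let $\J = \X \cup \X'$, and consider the map $P = (Y_\J, Q, C)$ on $\Omega$. A \emph{relation} for $\J$ is a smooth real function $F$, defined near the image of $P$, with $F \circ P = 0$. It expresses a constraint that the responses of $\J$ put on the product. We associate with $F$ the smooth map $c \colon \Omega \to \alg$ defined by
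\begin{equation}\label{eq:c}
    \langle c, z \rangle = dF\big(0, \iota(z)\big) \quad \text{for all } z \in \alg,
\end{equation}
where $dF$ is taken at $P(u, v)$ and $\iota$ at $(u, v)$.

\begin{lemma}\label{lem:commutator}
Let $F$ be a relation for $\J = \X \cup \X'$. At a point of $\Omega$, suppose that $b, z, b', z' \in \alg$ satisfy
\begin{equation*}
    \pi_\J \alpha_\X(b + z) = \pi_\J \beta_\X(b), \qquad \pi_\J \alpha_{\X'}(b' + z') = \pi_\J \beta_{\X'}(b').
\end{equation*}
Then, with $\zeta = \zeta_\X(b)$ and $\zeta' = \zeta_{\X'}(b')$,
\begin{equation*}
    \langle c, [b, b'] \rangle = \langle \partial_\zeta c, z' \rangle - \langle \partial_{\zeta'} c, z \rangle.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\xi = \xi_\X(b + z)$ and $\xi' = \xi_{\X'}(b' + z')$. Every worker in $\J$ belongs to $\X$ or $\X'$, so \eqref{eq:hidden} and its symmetric version give $\partial_\xi \partial_{\zeta'} Y_\J = \partial_{\xi'} \partial_\zeta Y_\J = 0$. Thus,
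\begin{equation*}
    \partial_\xi \partial_{\zeta'} P = \big(0, \iota((b + z) b')\big), \qquad \partial_{\xi'} \partial_\zeta P = \big(0, \iota((b' + z') b)\big).
\end{equation*}
Let $H$ be the Hessian of $F$. Differentiating $F \circ P = 0$ twice, we obtain
\begin{align*}
    0 &= \langle c, (b + z) b' \rangle + H(\partial_\xi P, \partial_{\zeta'} P), \\
    0 &= \langle c, (b' + z') b \rangle + H(\partial_{\xi'} P, \partial_\zeta P).
\end{align*}
By hypothesis, $\partial_\xi P = \partial_\zeta P + (0, \iota(z))$ and $\partial_{\xi'} P = \partial_{\zeta'} P + (0, \iota(z'))$. Differentiating \eqref{eq:c} gives
\begin{equation*}
    \langle \partial_{\zeta'} c, z \rangle = H\big((0, \iota(z)), \partial_{\zeta'} P\big) + \langle c, z b' \rangle,
\end{equation*}
and likewise for $\zeta$ and $z'$. Hence, the two equations become
\begin{align*}
    0 &= \langle c, b b' \rangle + \langle \partial_{\zeta'} c, z \rangle + H(\partial_\zeta P, \partial_{\zeta'} P), \\
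    0 &= \langle c, b' b \rangle + \langle \partial_\zeta c, z' \rangle + H(\partial_{\zeta'} P, \partial_\zeta P).
\end{align*}
As $H$ is symmetric, the result follows by subtraction.
\end{proof}

\subsection{At Most $2X$ Workers}

Let $N \leq 2X$ and fix a point of $\Omega$. Suppose that $\X \cup \X' = [N]$, and write $\Phi_C$ for the part of $\Phi$ that outputs $C$. For every $x \in \alg$, the function $F = \langle x, C - \Phi_C(Y) \rangle$ is a relation with $c = B_0 x A_0$. Thus, $c$ can take any value at our point. Applying \cref{lem:commutator} with $z = z' = 0$ shows that every element of $G_\X$ commutes with every element of $G_{\X'}$.

Index the spaces $G_\X$ by the complements of the coalitions, which have size $k \leq N/2$. Then disjoint sets index commuting spaces. By \cref{thm:commuting} in the Appendix, the average of $\dim G_\X$ is at most $\ell s^2 \max\{k/N, 1/4\} + \ell s$. Since $1 - \max\{k/N, 1/4\} = \mu$, we get $\bar{e} \geq \ell(\mu s^2 - s)$ from \eqref{eq:G}.

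\subsection{At Least $2X$ Workers}

When $N > 2X$, two coalitions do not cover all workers, and the spaces $G_\X$ need not commute. We will apply \cref{lem:commutator} with nonzero $z$ and $z'$ to one well-chosen relation. For $c \in \alg$, let
\begin{equation*}
    \cent(c) = \{ x \in \alg : [c, x] = 0 \}, \qquad Z(c) = \operatorname{span}\{ [x, y] : x, y \in \cent(c) \} \subseteq \cent(c).
\end{equation*}

\begin{lemma}\label{lem:relation}
After shrinking $\Omega$, there is a relation for $\J$ such that, at every point of $\Omega$,
\begin{enumerate}
    \item every directional derivative of $c$ is orthogonal to $Z(c)$, and
    \item for every $z \in Z(c)$, there is $y \in \Y$ with $\pi_\J y = 0$ and $d\Phi(y) = \iota(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shrink $\Omega$ so that \eqref{eq:image} holds for $f = P$ with relations $F_1, \dots, F_p$, and let $c_1, \dots, c_p$ be the associated maps. For $\theta \in \RR^p$, the relation $\sum_j \theta_j F_j$ has the associated map $c_\theta = \sum_j \theta_j c_j$. The set of $(\theta, u, v)$ where $x \mapsto [c_\theta(u, v), x]$ has maximal rank is nonempty and open. Fix $\theta$ and shrink $\Omega$ so that $\{\theta\} \times \Omega$ lies in this set, and take $c = c_\theta$.

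By \cref{lem:constant} in the Appendix, all derivatives of $(\theta, u, v) \mapsto c_\theta(u, v)$ at these points are orthogonal to $Z(c)$. The derivatives in $(u, v)$ give the first claim. The derivatives in $\theta$ show that $\langle c_j, z \rangle = 0$ for all $j$ and all $z \in Z(c)$. By \eqref{eq:c} and \eqref{eq:image}, we have $(0, \iota(z)) = dP(\tau)$ for some direction $\tau$, and $y = dY(\tau)$ is as required.
\end{proof}

Let $N \geq 2X$. We apply \cref{lem:relation} to each union of two disjoint coalitions in turn, and then fix a point of the remaining set $\Omega$.

\begin{proposition}\label{prop:pair}
For disjoint coalitions $\X$ and $\X'$,
\begin{equation*}
    \dim \pi_{\X'} \alpha_\X(G_\X) + \dim \pi_\X \alpha_{\X'}(G_{\X'}) \leq e_\X + e_{\X'} + 2 \ell s.
\end{equation*}
\end{proposition}

\begin{proof}
Let $c$ be given by \cref{lem:relation} for $\J = \X \cup \X'$, and write $Z = Z(c)$. Define the subspace
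\begin{equation*}
    T = \{ b \in \alg : \pi_{\X'} (\beta_\X - \alpha_\X)(b) \in \pi_{\X'} \alpha_\X(Z) \} \supseteq G_\X,
\end{equation*}
and define $T' \supseteq G_{\X'}$ by exchanging $\X$ and $\X'$. For $b \in T$ and $b' \in T'$, there are $z, z' \in Z$ that satisfy the hypotheses of \cref{lem:commutator}, since the remaining components vanish by \eqref{eq:sections}. The first claim of \cref{lem:relation} then gives
\begin{equation}\label{eq:orthogonal}
    \langle [c, b], b' \rangle = \langle c, [b, b'] \rangle = 0 \quad \text{for all } b \in T,\ b' \in T'.
\end{equation}

We first bound the codimension of $T$. For $z \in Z$, take $y$ from the second claim of \cref{lem:relation}. Then $\alpha_\X(z) - y \in K_\X$ and $\pi_{\X'} y = 0$, so $\pi_{\X'} \alpha_\X(Z) \subseteq \pi_{\X'} K_\X$. The map $\pi_{\X'}(\beta_\X - \alpha_\X)$ also takes values in $\pi_{\X'} K_\X$. Thus, $T$ is the kernel of a map into $\pi_{\X'} K_\X / \pi_{\X'} \alpha_\X(Z)$, and
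\begin{equation}\label{eq:budget}
    \dim \pi_{\X'} \alpha_\X(Z) \leq e_\X - \codim T.
\end{equation}

Next, by \eqref{eq:orthogonal}, the map $b \mapsto [c, b]$ sends $G_\X$ into the orthogonal complement of $T'$. Therefore, $G_\X \cap \cent(c)$ has codimension at most $\codim T'$ in $G_\X$. By \cref{lem:centralizer} in the Appendix, $G_\X \cap Z$ has codimension at most $\codim T' + \ell s$ in $G_\X$. Using \eqref{eq:budget}, we obtain
\begin{align*}
    \dim \pi_{\X'} \alpha_\X(G_\X) &\leq \dim \pi_{\X'} \alpha_\X(Z) + \codim T' + \ell s \\
    &\leq e_\X - \codim T + \codim T' + \ell s.
\end{align*}
The same holds with $(\X, T)$ and $(\X', T')$ exchanged. When the two inequalities are added, the codimensions cancel.
\end{proof}

Now choose $(\X, \X')$ uniformly among the ordered pairs of disjoint coalitions. The space $\alpha_\X(G_\X)$ is a linear code of dimension $\dim G_\X$ whose coordinates vanish on $\X$. Fix an information set of this code. Given $\X$, each of its coordinates belongs to a worker in $\X'$ with probability $X / (N - X)$. Hence, the conditional expectation of $\dim \pi_{\X'} \alpha_\X(G_\X)$ is at least $\frac{X}{N - X} \dim G_\X$. Averaging \cref{prop:pair} and using \eqref{eq:G} yields
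\begin{equation*}
    \frac{X}{N - X} (\ell s^2 - \bar{e}) \leq \bar{e} + \ell s.
\end{equation*}
This rearranges to $\bar{e} \geq \frac{X}{N} \ell s^2 - \frac{N - X}{N} \ell s \geq \ell(\mu s^2 - s)$. By \eqref{eq:D}, the proof of \cref{thm:main} is complete.

\section{Conclusion}

We found the limiting download capacity of piecewise smooth SDMM over the real numbers for batches of products whose inner dimension is the smallest, and in particular for large square matrices. Masking by random lattices is asymptotically optimal when at most three quarters of the workers collude, and a block triangular factorization is asymptotically optimal beyond that point. Our results leave open the case of larger inner dimension, the best rate for a single product when $X < 3N/4$, and whether arbitrary schemes over large finite fields obey the same converse.

\appendix

In this appendix, we prove the results on commuting matrices used in \cref{sec:converse}. As before, $\alg = (\RR^{s \times s})^\ell$. The first two lemmas are standard, and the first is the argument of Duflo and Vergne \cite{duflo1969propriete}.

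\begin{lemma}\label{lem:constant}
Let $c(\tau)$ be a smooth curve in $\alg$ along which $\dim \cent(c(\tau))$ is constant. Then its derivative $\dot{c}$ is orthogonal to $Z(c)$.
\end{lemma}

\begin{proof}
Let $x, y \in \cent(c(0))$. The kernels of a smooth family of linear maps of constant rank vary smoothly, so $x$ extends to a smooth curve with $[c(\tau), x(\tau)] = 0$ near $\tau = 0$. Thus, $[\dot{c}, x] = [\dot{x}, c]$ at $\tau = 0$, and by \eqref{eq:invariance},
\begin{equation*}
    \langle \dot{c}, [x, y] \rangle = \langle [\dot{x}, c], y \rangle = \langle \dot{x}, [c, y] \rangle = 0. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:centralizer}
For every $c \in \alg$, we have $\dim \cent(c) - \dim Z(c) \leq \ell s$.
\end{lemma}

\begin{proof}
Both spaces split over the components of $\alg$, so let $\ell = 1$. By the rational canonical form, $\RR^s = V_1 \oplus \dots \oplus V_p$ with each $V_j$ invariant and cyclic for $c$. The projections $\Pi_j$ onto the summands lie in $\cent(c)$. For $x \in \cent(c)$ and $i \neq j$, we have $\Pi_i x \Pi_j = [\Pi_i, \Pi_i x \Pi_j] \in Z(c)$. Hence, $x$ is congruent to $\sum_j \Pi_j x \Pi_j$ modulo $Z(c)$. A map of $V_j$ that commutes with $c$ is determined by the image of a cyclic vector. Therefore, these sums lie in a space of dimension at most $\sum_j \dim V_j = s$.
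\end{proof}

A family of sets is \emph{intersecting} if no two of its members are disjoint. The Erd\H{o}s--Ko--Rado theorem \cite{erdos1961intersection} states that, for $2k \leq N$, an intersecting family of $k$-subsets of $[N]$ has at most $\binom{N - 1}{k - 1}$ members. We need the following consequence, which is a special case of a known property of vertex-transitive graphs \cite{zhang2011primitivity}.

\begin{lemma}\label{lem:ekr}
Let $1 \leq k \leq N/2$, let $\mathcal{A}$ be an intersecting family of $k$-subsets of $[N]$, and let $\mathcal{D}$ consist of the $k$-subsets that are disjoint from some member of $\mathcal{A}$. Then $|\mathcal{A}| \leq \frac{k}{N} |\mathcal{A} \cup \mathcal{D}|$.
\end{lemma}

\begin{proof}
Let $\mathcal{S}_i$ be the family of $k$-subsets that contain $i$. The family $\mathcal{A} \cup (\mathcal{S}_i \setminus \mathcal{D})$ is intersecting, so it has at most $|\mathcal{S}_i|$ members. This means that $|\mathcal{A}| \leq |\mathcal{S}_i \cap (\mathcal{A} \cup \mathcal{D})|$. The result follows by averaging over $i \in [N]$.
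\end{proof}

\begin{theorem}\label{thm:commuting}
Let $1 \leq k \leq N/2$. For each $k$-subset $\mathcal{K} \subset [N]$, let $G_\mathcal{K} \subseteq \alg$ be a subspace, and suppose that $G_\mathcal{K}$ and $G_{\mathcal{K}'}$ commute elementwise whenever $\mathcal{K}$ and $\mathcal{K}'$ are disjoint. Then the average of $\dim G_\mathcal{K}$ is at most $\ell s^2 \max\{k/N, 1/4\} + \ell s$.
\end{theorem}

\begin{proof}
Assign distinct powers of two as weights to the $\ell s$ row indices of the components of $\alg$. Give the matrix unit $E_{ij}$ of a component the degree equal to the weight of $i$ minus the weight of $j$. This makes $\alg$ a graded algebra. The part of degree zero consists of the diagonal matrices, and every other nonzero part is spanned by one matrix unit.

The \emph{leading part} of a nonzero element is its homogeneous part of highest degree. If two elements commute, then so do their leading parts. Say that an off-diagonal matrix unit \emph{belongs to} $\mathcal{K}$ if it is the leading part of an element of $G_\mathcal{K}$. By Gaussian elimination, at least $\dim G_\mathcal{K}- \ell s$ units belong to $\mathcal{K}$. It is therefore enough to show that, in each component, the average number of units that belong to $\mathcal{K}$ is at most $s^2 \max\{k/N, 1/4\}$.

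Fix a component. For $j \in [s]$, let $\mathcal{R}_j$ be the family of sets to which some unit in row $j$ belongs, and let $\mathcal{C}_j$ be the corresponding family for column $j$. Off-diagonal units $E_{ij}$ and $E_{jl}$ never commute, so every member of $\mathcal{R}_j$ meets every member of $\mathcal{C}_j$. Let $\phi_j$ be the average of the indicator functions of $\mathcal{R}_j$ and $\mathcal{C}_j$. If the units that belong to $\mathcal{K}$ occupy $p$ rows and $q$ columns, then their number is at most
\begin{equation}\label{eq:units}
    pq \leq \Big( \frac{p + q}{2} \Big)^2 = \Big( \sum_{j=1}^s \phi_j(\mathcal{K}) \Big)^2 \leq s \sum_{j=1}^s \phi_j(\mathcal{K})^2.
\end{equation}

The family $\mathcal{A} = \mathcal{R}_j \cap \mathcal{C}_j$ is intersecting. With $\mathcal{D}$ as in \cref{lem:ekr}, the function $\phi_j$ equals one on $\mathcal{A}$, vanishes on $\mathcal{D}$, and is at most $1/2$ elsewhere. Hence,
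\begin{equation*}
    \sum_\mathcal{K} \phi_j(\mathcal{K})^2 \leq \frac{k}{N} |\mathcal{A} \cup \mathcal{D}| + \frac{1}{4} \bigg( \binom{N}{k} - |\mathcal{A} \cup \mathcal{D}| \bigg) \leq \binom{N}{k} \max\Big\{ \frac{k}{N}, \frac{1}{4} \Big\}.
\end{equation*}
Averaging \eqref{eq:units} over $\mathcal{K}$ finishes the proof.
\end{proof}

Both terms in the maximum are needed. One may take $G_\mathcal{K} = \alg$ for the sets that contain a fixed worker and $G_\mathcal{K} = 0$ otherwise. Alternatively, one may take every $G_\mathcal{K}$ to be the space of matrices supported on the upper right $\lfloor s/2 \rfloor \times \lceil s/2 \rceil$ block, as in Schur's theorem \cite{schur1905theorie}. These two examples correspond to the lattice scheme and the triangular scheme.

\end{document}
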